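# A Short Proof of Efficient Inference with Missing At Random Structured Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carlson and Dell (2025) show that the mean of a variable extracted from unstructured data can be estimated efficiently when annotation probabilities are known and the imputation function is consistent in mean square. This paper proves that theorem, efficiency bound included, in about a page and under the same assumptions. Two conditional expectation identities identify the efficient influence function. The Cauchy–Schwarz inequality, applied to a pair of distributions, then bounds the asymptotic variance of every regular estimator. The proof uses no tangent space decomposition, local asymptotic normality, convolution theorem, or prior. It extends to regression, instrumental variables, and differences of group means.

## 1 Introduction

Researchers who measure a variable from text or images can often afford accurate labels for only a random subsample. In the MARS (Missing At Random Structured Data) framework of Carlson and Dell (2025), henceforth CD, a model imputes the variable everywhere and the labels correct its errors. The central result is CD's Theorem 1, read together with their Proposition 4: the corrected mean is asymptotically normal, and its variance is the semiparametric efficiency bound. Their other theorems build on this one.

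Most of the work lies in the efficiency claim. CD find a candidate influence function by treating the data as discrete. They split the tangent space into three orthogonal parts, check the candidate against each, and transfer the answer to the model with known annotation probabilities. That its variance is a lower bound then comes from the Hájek–Le Cam convolution theorem, which they cite.

This paper replaces that chain with two observations. First, the influence function is linked to the fully annotated data by a conditional expectation in each direction. One identity gives the derivative of the target, and the other gives the least favorable perturbation. Second, a regular estimator's limit distribution shifts by a known amount under a local perturbation. By Cauchy–Schwarz, a distribution with small variance cannot shift that far.

The simplification is confined to the efficiency claim. Asymptotic normality already has a proof of a few lines, which I include in its standard form and do not claim to improve. The only asymptotic tools used for the main theorem are the central limit theorem and Slutsky's lemma.

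Section 2 reviews earlier work. Section 3 states the theorem, Section 4 gives extensions and applications, and Section 5 concludes. All proofs are in the Appendix. References to CD follow the version of March 20, 2025.

## 2 Literature

**Missing data.** The estimator and its efficient influence function go back to Robins et al. (1994); see also Hahn (1998). The textbook derivation characterizes the tangent space or its orthogonal complement and then computes a projection (Tsiatis, 2006; van der Vaart, 1998, Section 25.5). I borrow from that theory the fact that conditional expectations of full-data scores are observed-data scores. The identities in Lemma 1 are implicit there. Verifying them directly removes the need for the characterization and the projection.

**Sample splitting.** The conditional variance argument for Theorem 1(a) is the one used by CD. Earlier versions appear in Wager et al. (2016) and Chernozhukov et al. (2018). Lee and Kim (2026) use it for prediction-powered inference, whose efficiency they also study.

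**Elementary lower bounds.** The closest earlier work is Gill and Levit (1995). They also bound the limiting variance of regular estimators without the convolution theorem. Their tool is the van Trees inequality, which places a smooth prior on a continuum of alternatives and integrates by parts. Takatsu and Kuchibhotla (2024) develop related mixture bounds for semiparametric problems.

I use instead the two-point inequality of Hammersley (1950) and Chapman and Robbins (1951), which needs neither step. That inequality ordinarily requires unbiasedness. When it is applied to the limit distribution, regularity takes the place of unbiasedness. Brown and Low (1996) and Duchi and Ruan (2018) use similar two-point comparisons to study superefficiency, the latter with tilted distributions like those below. I do not know a source for the exact form used here, although it is elementary and may be folklore.

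## 3 Efficient Inference with Missing Structured Data

### 3.1 Model and Assumptions

Let $\tilde X=(X,U)$ collect covariates and unstructured data. Let $M^*\in\mathbb R$ be the ground truth and $A\in\{0,1\}$ the annotation indicator. The full data are $W^*=(\tilde X,M^*)$, and the observed data are $W=(\tilde X,A,M)\sim P$. The target is $\theta=E[M^*]$.

The estimation sample $W_1,\dots,W_n$ is iid. An independent training sample of size $n'$ produces an estimate $\hat\mu$ of $\mu(\tilde X):=E[M\mid A=1,\tilde X]$. The assumptions are CD's, with their numbering. Their Assumption 4 is an alternative to Assumption 3 and is not part of the theorem.

**Assumption 1.** $M=AM^*$.

**Assumption 2.** $(U,M^*)$ is independent of $A$ given $X$.

**Assumption 3.** $\pi(X):=P(A=1\mid X)$ is known and lies in $[\eta,1-\eta]$ for some $\eta>0$.

**Assumption 5.** $E[(\hat\mu(\tilde X)-\mu(\tilde X))^2]\to0$, where $\tilde X$ is independent of the training sample.

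I also take $E[M^{*2}]<\infty$. CD's theorem presupposes this, since its limiting variance is at least $\operatorname{Var}(M^*)$.

Assumptions 2 and 3 give $P(A=1\mid W^*)=\pi(X)$. In particular,
$$\mu(\tilde X)=E[M^*\mid\tilde X]=E[M^*\mid \tilde X,A].$$
The model $\mathcal P_\pi$ consists of all laws of $W$ obtained by annotating with probability $\pi(X)$, starting from any law of $W^*$ with $E[M^{*2}]<\infty$. Expectations are under the true law unless stated otherwise, and arguments of functions are often omitted.

For an imputation function $f(\tilde X)$, define the pseudo-outcome
$$\psi_f(W):=f+\frac A\pi(M-f)=M^*+\Big(\frac A\pi-1\Big)(M^*-f).\tag{1}$$
The MARS estimator, its influence function, and its variance are
$$\hat\theta:=\frac1n\sum_{i=1}^n\psi_{\hat\mu}(W_i),\qquad \varphi:=\psi_\mu-\theta,\qquad\sigma^2:=\operatorname{Var}(\varphi).$$

### 3.2 Efficiency

**Definition 1.** A *score* is a bounded, mean-zero function $s(W)$ such that the law $P_{\epsilon s}$, with density $1+\epsilon s$ relative to $P$, lies in $\mathcal P_\pi$ for all small $|\epsilon|$. The *efficient influence function* is the $L^2(P)$ limit of scores whose inner product with each score $s$ is the derivative of $\theta(P_{\epsilon s})$ at $\epsilon=0$.

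There is at most one such function, because the difference of two would be orthogonal to both.

**Definition 2.** An estimator $T_n(W_1,\dots,W_n)$ is *regular with limit $S$* if, for every score $s$,
$$\sqrt n\,\big(T_n-\theta(P_{s/\sqrt n})\big)\xrightarrow{d}S$$
under iid sampling from $P_{s/\sqrt n}$, where the law of $S$ does not depend on $s$. Set $\operatorname{Var}(S)=\infty$ if $E[S^2]=\infty$.

These linear paths are the ones CD use to prove their Proposition 4. Requiring regularity along more paths would only shrink the class of competing estimators. Section 4.1 shows that more general paths also give the same efficient influence function.

### 3.3 The Main Theorem

Let
$$h(W^*):=\mu-\theta+\frac{M^*-\mu}{\pi}.$$
This is the value that $\varphi$ would take if the observation were annotated. It has mean zero and finite variance.

**Lemma 1.** *Under every law in the model, and for every integrable $f$,*
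$$E[\psi_f\mid W^*]=M^*.\tag{2}$$
*Under the true law,*
$$E[h\mid W]=\varphi.\tag{3}$$

Identity (2) averages over the annotation decision. It gives $E[\varphi]=0$ and identifies the target as $\theta(Q)=E_Q[\psi_f]$ for $Q\in\mathcal P_\pi$. Identity (3) averages over the missing label. Intuitively, it says that perturbing the full data in direction $h$ perturbs the observed data in direction $\varphi$.

**Theorem 1.** *Under Assumptions 1, 2, 3, and 5:*

*(a) $\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_{i=1}^n\varphi(W_i)+R_n$ with $E[R_n^2]\to0$. Hence*
$$\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,\sigma^2).$$

*(b) $\varphi$ is the efficient influence function for $\theta$ in $\mathcal P_\pi$.*

*(c) Every regular estimator with limit $S$ has $\operatorname{Var}(S)\ge\sigma^2$.*

*(d) If $n'=O(n)$, then $\hat\theta$ is regular with limit $N(0,\sigma^2)$, with both samples drawn from the perturbed law.*

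Parts (a) and (b) are CD's Theorem 1 and Proposition 4. Part (c) is the variance bound that they cite, and it does not require competitors to be asymptotically linear. Part (d) is a supplement on which the other parts do not depend.

**Remark 1** (The training sample). As in CD, part (a) is scaled by the size of the estimation sample, whereas (c) counts every observation an estimator uses. Cross-fitting closes this gap. Split the data into halves, let each train the imputation function for the other, and average the two estimates. The expansions in (a) add up to the same expansion over the whole sample, and the proof of (d) applies. The cross-fitted estimator therefore attains the bound in (c).

## 4 Extensions and Applications

### 4.1 General Paths

A path $Q_\epsilon$ through $P$ is differentiable in quadratic mean, with possibly unbounded score $s$, if its densities satisfy $(\sqrt{q_\epsilon}-\sqrt p)/\epsilon\to s\sqrt p/2$ in $L^2$.

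**Proposition 1.** *Along any such path in $\mathcal P_\pi$ with $\sup_\epsilon E_{Q_\epsilon}[M^{*2}]<\infty$, the derivative of $\theta(Q_\epsilon)$ at zero is $E[\varphi s]$.*

Theorem 1(b) thus remains true when Definition 1 is enlarged to include these paths.

### 4.2 Linear Moment Conditions

CD's remaining estimands solve linear moment equations. Efficiency for moment conditions with missing data is treated by Chen et al. (2008), whose results later versions of CD adopt. The linear case follows quickly from the argument above.

Enlarge $\tilde X$ to contain all variables that are always observed, maintaining $P(A=1\mid W^*)=\pi(X)$. Let $a(\tilde X,M^*)$ be a vector and $B(\tilde X,M^*)$ a square matrix, with square-integrable entries of the form $u_0(\tilde X)+u_1(\tilde X)M^*$. Suppose $\Gamma:=E[B]$ is invertible, and let $\beta:=\Gamma^{-1}E[a]$. Let $\hat\beta:=\bar B^{-1}\bar a$, where bars denote sample means with $\psi_{\hat\mu}$ in place of $M^*$.

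**Corollary 1.** *Suppose that $E[u_1^2(\hat\mu-\mu)^2]\to0$ for each entry, which follows from Assumption 5 when $u_1$ is bounded. Then*
$$\sqrt n(\hat\beta-\beta)\xrightarrow{d}N(0,\operatorname{Var}(\varphi_\beta)),\qquad \varphi_\beta:=\Gamma^{-1}\big[a(\tilde X,\psi_\mu)-B(\tilde X,\psi_\mu)\beta\big].$$
*For each vector $c$, parts (b) and (c) of Theorem 1 hold for $c^{\mathsf T}\beta$ with influence function $c^{\mathsf T}\varphi_\beta$.*

Efficiency here is relative to $\mathcal P_\pi$, which does not impose further restrictions such as a linear conditional mean. Below, $C$ contains a constant and $\perp$ denotes the residual from linear projection on the other controls.

- **Linear regression.** With $a=CM^*$ and $B=CC^{\mathsf T}$, the influence function for $\beta_j$ is
$$\frac{C_j^\perp(\psi_\mu-C^{\mathsf T}\beta)}{E[(C_j^\perp)^2]}.$$
- **Linear instrumental variables.** With outcome $Y$, instruments $(Z,C)$, regressors $(M^*,C)$, and coefficients $(\tau,\gamma)$, the influence function for $\tau$ is
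$$\frac{Z^\perp(Y-\tau\psi_\mu-C^{\mathsf T}\gamma)}{E[Z^\perp M^*]}.$$
- **Differences-in-differences and local randomization RDD.** Both compare the means $\beta_1,\beta_0$ of two disjoint groups with indicators $D_1,D_0$. For the former, the assumptions are imposed on the differenced outcome and the indicator that both periods are annotated. Regression on $(D_1,D_0)$ gives
$$\frac{D_1(\psi_\mu-\beta_1)}{E[D_1]}-\frac{D_0(\psi_\mu-\beta_0)}{E[D_0]}.$$

**Remark 2** (Comparison with CD's Theorems 2–5). The formulas in the March 2025 version differ from these. They omit the effect of estimating the projection coefficients and group probabilities, and they do not hold as printed.

For example, let $M^*\equiv\hat\mu\equiv1$. The estimated slopes and differences of group means are then exactly zero whenever they are defined. The printed influence functions reduce to $C_j^\perp/E[(C_j^\perp)^2]$ and $D_1/E[D_1]-D_0/E[D_0]$, which have positive variance. For instrumental variables, the same happens with $Y\equiv C\equiv1$ and $M^*=\hat\mu=Z$ a fair coin. CD's Theorem 1 is unaffected.

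## 5 Conclusion

With known annotation probabilities, the target is linear in the observed-data distribution, and the least favorable perturbation can be read off the estimator by setting $A=1$. These two facts reduce the efficiency of the MARS estimator to Cauchy–Schwarz. The convolution theorem says more about the shape of a competitor's limit distribution, but the variance bound does not require it.

## 6 Appendix: Proofs

Sections 6.1 and 6.2 contain the whole proof of the main theorem. Write $[x]_k:=\max(-k,\min(x,k))$.

### 6.1 Lemma 1

*Proof.* Identity (2) follows from (1) and $E[A\mid W^*]=\pi$. For (3), note that
$$h-\varphi=(1-A)\,\frac{M^*-\mu}{\pi}.$$
This vanishes when $A=1$. When $A=0$, the observation is $W=(\tilde X,0,0)$, and $E[M^*-\mu\mid\tilde X,A=0]=0$. □

### 6.2 Theorem 1

*Proof of (a).* By (1), the expansion holds with
$$R_n=\frac1{\sqrt n}\sum_{i=1}^n\Big(1-\frac{A_i}{\pi(X_i)}\Big)(\hat\mu-\mu)(\tilde X_i).$$
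Given the training sample and $W_1^*,\dots,W_n^*$, the summands are independent with mean zero. Hence
$$E[R_n^2]=E\big[(\pi^{-1}-1)(\hat\mu-\mu)^2\big]\le\eta^{-1}E\big[(\hat\mu-\mu)^2\big]\to0.$$
Since $\varphi$ has mean zero and finite variance, the central limit theorem and Slutsky's lemma give the limit. □

*Proof of (b).* For any score $s$, applying (2) under $P_{\epsilon s}$ gives
$$\theta(P_{\epsilon s})=E[(1+\epsilon s)\psi_\mu]=\theta+\epsilon E[\varphi s].\tag{4}$$
It remains to show that $\varphi$ is a limit of scores. Let $h_k:=[h]_k-E[[h]_k]$, and reweight the law of $(W^*,A)$ by $1+\epsilon h_k$ for small $|\epsilon|$. The weight is a bounded function of $W^*$, so $P(A=1\mid W^*)$ is unchanged and the new law is in the model. The law of $W$ is reweighted by $1+\epsilon s_k$, where $s_k:=E[h_k\mid W]$. Thus $s_k$ is a score. Since $h_k\to h$ in $L^2$, identity (3) gives $s_k\to\varphi$ in $L^2$. □

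*Proof of (c).* Assume $\sigma^2>0$ and $E[S^2]<\infty$, as otherwise there is nothing to prove. Fix a score $s$, and put $\delta:=E[\varphi s]$ and $v:=E[s^2]$. For large $n$, the likelihood ratio of the sample under $P_{s/\sqrt n}$ is $L_n=\prod_{i=1}^n(1+s(W_i)/\sqrt n)$. By independence,
$$E[L_n]=1,\qquad E[L_n^2]=(1+v/n)^n\le e^v.\tag{5}$$
By regularity and (4), $S_n:=\sqrt n(T_n-\theta)$ converges in distribution to $S$ under $P$, and to $S+\delta$ under $P_{s/\sqrt n}$. For bounded continuous $g$, Cauchy–Schwarz therefore gives
$$\big(E[g(S+\delta)]-E[g(S)]\big)^2=\lim_n\big(E[(L_n-1)g(S_n)]\big)^2\le(e^v-1)\,E[g(S)^2].$$
Take $g(x)=[x-E[S]]_K$ and let $K\to\infty$. By dominated convergence,
$$\delta^2\le(e^v-1)\operatorname{Var}(S).$$
Apply this to the scores $s=ts_k$, with $t>0$ fixed, and let $k\to\infty$:
$$t^2\sigma^4\le\big(e^{t^2\sigma^2}-1\big)\operatorname{Var}(S).$$
Dividing by $t^2\sigma^2$ and letting $t\to0$ gives $\sigma^2\le\operatorname{Var}(S)$. □

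*Proof of (d).* Fix $s$, $\delta$, and $v$ as above. As in (5), the likelihood ratio $L$ of all $n+n'$ observations satisfies $E[L^2]\le e^{v(n+n')/n}=O(1)$. By Cauchy–Schwarz, $E[L|R_n|]\to0$, so $R_n\to0$ in probability under the perturbed law. By (4),
$$\sqrt n\big(\hat\theta-\theta(P_{s/\sqrt n})\big)=\frac1{\sqrt n}\sum_{i=1}^n\Big(\varphi(W_i)-\frac\delta{\sqrt n}\Big)+R_n.$$
The summands are iid with mean zero under $P_{s/\sqrt n}$. Because $\varphi\in L^2(P)$ and the density $1+s/\sqrt n$ tends to one uniformly, their variance tends to $\sigma^2$ and their squares are uniformly integrable. Lindeberg's condition holds, so the limit is $N(0,\sigma^2)$. □

### 6.3 Proposition 1

*Proof.* Work along any sequence $\epsilon\to0$, with a common dominating measure. For bounded $f$, identity (2) gives
$$\frac{\theta(Q_\epsilon)-\theta}{\epsilon}=\int(\psi_f-\theta)\big(\sqrt{q_\epsilon}+\sqrt p\big)\cdot\frac{\sqrt{q_\epsilon}-\sqrt p}{\epsilon}.$$
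The factor after the dot converges in $L^2$ to $s\sqrt p/2$. The factor before it is bounded in $L^2$ by the moment condition, and converges in $L^2$ on each set $\{|\psi_f|\le K\}$. It therefore converges weakly to $2(\psi_f-\theta)\sqrt p$. So the derivative exists and equals $E[(\psi_f-\theta)s]$ for every bounded $f$. Taking $f=[\mu]_k$ and letting $k\to\infty$ gives $E[\varphi s]$. □

### 6.4 Corollary 1

*Proof.* Regard an entry $u_0+u_1M^*$ as a ground truth variable in its own right. Its conditional mean is $u_0+u_1\mu$, and its pseudo-outcome under the imputation $u_0+u_1f$ is $u_0+u_1\psi_f$. Theorem 1(a) therefore applies to each entry. It gives $\bar B\to\Gamma$ in probability and
$$\sqrt n(\hat\beta-\beta)=\bar B^{-1}\sqrt n(\bar a-\bar B\beta)=\frac1{\sqrt n}\sum_{i=1}^n\varphi_\beta(W_i)+o_p(1).$$
The summands have mean zero by (2), so the normal limit follows.

Applying (4) to each entry gives
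$$\beta(P_{\epsilon s})-\beta=(\Gamma+O(\epsilon))^{-1}\,\epsilon\,\Gamma E[\varphi_\beta s]=\epsilon E[\varphi_\beta s]+O(\epsilon^2).$$
Next, write $c^{\mathsf T}\Gamma^{-1}(a-B\beta)=u_0+u_1M^*$, which has mean zero and finite variance. The same is true of
$$h_c:=u_0+u_1\mu+\frac{u_1(M^*-\mu)}{\pi}.$$
As in (3), $E[h_c\mid W]=u_0+u_1\psi_\mu=c^{\mathsf T}\varphi_\beta$. Truncating $h_c$ as in the proof of (b) shows that $c^{\mathsf T}\varphi_\beta$ is a limit of scores. This proves (b) for $c^{\mathsf T}\beta$. The proof of (c) uses only the first-order expansion of the target and this approximation by scores, so it applies unchanged. □
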